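\documentclass[a4paper,aps,11pt,nofootinbib]{revtex4}
\usepackage{bm,amsmath,amssymb,amsthm}

\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A many-state Bethe approximation for the inverse Ising problem: couplings and fields on random graphs at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mean-field formulas for the inverse Ising problem need only the magnetizations and the correlation matrix, but they break down for frustrated models in a field at low temperature. I prove that on sparse random graphs these data suffice at every temperature. The graph has prescribed degrees between $2$ and $d$, the couplings are i.i.d.\ with modulus bounded away from zero and infinity, and the fields are bounded. The method fits a mixture of Bethe states to the correlations along paths. When the graph is given, it recovers the couplings with arbitrarily small mean square error. When the fields are i.i.d.\ without atoms, or the couplings have no atoms and the fields are bounded away from zero, the graph is not needed, and both couplings and fields are recovered in the same sense in $O(N^3)$ operations. Nothing is assumed about replica symmetry or decay of correlations. The main step is an identifiability theorem for mixtures of Ising chains. The constants depend enormously on the accuracy, so the result is not yet a practical method.
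\end{abstract}

\maketitle

The magnetizations and the correlation matrix of an Ising model determine its couplings and fields. The fastest ways of carrying out this inversion come from mean-field theory. In the Bethe approximation there is a closed formula, derived by Ricci-Tersenghi \cite{RT} and by Nguyen and Berg \cite{NB1} from the linear response equations of Refs.~\cite{WT,MM}.

In the comparison made in Ref.~\cite{RT} this formula was the best general purpose method. However, for spin glasses in a field, including those on random regular graphs, it ceased to have a real solution at low temperature, and the other methods tested had large errors. That paper ends by asking for a method that works in this regime from the correlation matrix alone.

Later work has gone around the question. With access to whole configurations, bounded-degree models can be learned in polynomial time at any temperature \cite{Bresler,VMLC,KM}. Moments of higher order can replace the configurations, but the order used in Ref.~\cite{JSVLM} grows with the strength of the couplings. Guarantees for simple correlation-based methods rely on decay of correlations \cite{BM,ATHW}. For general models, computing the parameters accurately from the sufficient statistics is intractable unless $\mathrm{NP}=\mathrm{RP}$ \cite{Montanari,BGS}.

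The physical difficulty is that the measured correlations are an average over many states. The known mean-field remedies use data that are sampled from, or clustered into, single states \cite{BRZZ,NB2,DRT}. The algorithm of Ref.~\cite{AHHK} for mixtures of graphical models uses statistics beyond pairs. With only the correlation matrix at hand there is nothing to cluster, and the part of the matrix due to the states has many factorizations.

In this work I show that on a random graph this ambiguity is harmless. A mixture of Bethe states, which depends on the data in a Lipschitz way and reproduces the correlations along paths accurately enough, has nearly the true couplings. On a typical edge it also has nearly the true distribution of magnetizations, up to a sign, and this gives the fields. The reason is that a random graph contains paths along which the local environments are rearranged in any prescribed order. On periodic arrangements the correlations can be extrapolated to ``distance $-1$'', and the coupling obeys an identity that is linear in the extrapolated data. Such an identity survives the average over states.

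To my knowledge this is the first proof that the values of couplings and fields of a diluted spin glass can be computed efficiently from pair correlations at arbitrarily low temperature. The decomposition into Bethe states that I use was predicted by M\'ezard and Parisi \cite{MP} and proved by Coja-Oghlan and Perkins \cite{COP}, using the pinning argument of Refs.~\cite{Pin1,Pin2}. I include a short proof of the quantitative form needed here.

\section{The model and the main results}
\label{sec:model}

Consider $N$ spins $s_i=\pm1$ on a graph $G$ with edge set $E$, distributed according to
\begin{equation}
P(s)\propto\exp\Big[\sum_{(ij)\in E}J_{ij}s_is_j+\sum_ih_is_i\Big]\;.
\end{equation}
The temperature is absorbed in the parameters, and $J_{ij}=0$ outside $E$. The data are $m_i=\langle s_i\rangle$ and $C_{ij}=M_{ij}-m_im_j$, where $M_{ij}=\langle s_is_j\rangle$.

Fix $d\ge2$ and $0<\alpha\le\beta$, and let $\cJ=\{J:\alpha\le|J|\le\beta\}$. Throughout the paper:
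\begin{itemize}
\item $G$ is uniform among the simple graphs with prescribed degrees $2\le d_i\le d$;
\item the couplings on the edges are i.i.d., with a fixed law on $\cJ$;
\item the fields lie in $[-\beta,\beta]$ and are independent of the graph and the couplings.
\end{itemize}
The value of $\beta$ is arbitrary. I measure the errors by
\begin{equation}
\Delta_J^2=\frac{\sum_{i<j}(\hat J_{ij}-J_{ij})^2}{\sum_{i<j}J_{ij}^2}\;,\qquad
\Delta_h^2=\frac1N\sum_i(\hat h_i-h_i)^2\;,
\end{equation}
the first being the criterion of Ref.~\cite{RT}. The symbol $\E$ denotes the average over the disorder and over all auxiliary random choices.

\begin{theorem}\label{thm:full}
Assume one of the following:
\begin{itemize}
\item[(a)] the fields are i.i.d., with a fixed law without atoms;
\item[(b)] the law of the couplings has no atoms, and $|h_i|\ge\alpha$ for all $i$.
\end{itemize}
For every $\varepsilon>0$ there is a randomized algorithm that takes only $m$ and $C$, uses $O(N^3)$ operations, and satisfies
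\[
\limsup_{N\to\infty}\E\big[\Delta_J^2+\Delta_h^2\big]\le\varepsilon\;.
\]
Its parameters depend on $d,\alpha,\beta,\varepsilon$ and on the atomless law.
\end{theorem}

Case (a) includes the $\pm\beta$ spin glass in a field with an arbitrarily narrow continuous spread. Case (b) includes spin glasses with continuous couplings in a uniform nonzero field. These conditions serve only to locate the edges and to keep $m_i$ away from zero. The core result does not need them.

\begin{theorem}\label{thm:given}
For every $\varepsilon>0$ there are $\varepsilon'>0$ and a randomized algorithm, depending only on $d,\alpha,\beta,\varepsilon$, with the following property. The algorithm takes $m$, $C$ and a graph $\hat G$ of maximum degree at most $d$, uses $O(N\log N)$ operations, and returns $\hat J_{ij}$ and $\hat g_i$ such that
\[
\limsup_{N\to\infty}\E\Big[\bm 1\{|E\triangle\hat E|\le\varepsilon'N\}\Big(\Delta_J^2+\frac1N\sum_i(\hat g_i-h_im_i)^2\Big)\Big]\le\varepsilon\;.
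\]
\end{theorem}

Both theorems remain true if each entry of the data has an arbitrary error of size $o(1/N)$. By Hoeffding's inequality, the empirical moments of $N^2\ln^2N$ independent measurements are accurate enough.

\section{The Bethe approximation with many states}
\label{sec:method}

I write $\theta=\tanh\beta$, $y_*=(d+1)\beta$ and $b=\tanh(3y_*)$.

\subsection{Two spins and trees}

Given $x,x'\in(-1,1)$ and $J$, there is exactly one Ising law of two spins with coupling $J$ and magnetizations $x,x'$. Its covariance $c=c(x,x',J)$ solves the independent-pair equation
\begin{equation}
e^{4J}=\frac{[(1+x)(1+x')+c]\,[(1-x)(1-x')+c]}{[(1+x)(1-x')-c]\,[(1-x)(1+x')-c]}\;.
\label{eq:IP}
\end{equation}
The function $c$ is smooth, is even in $(x,x')$, has the sign of $J$, and has $\partial_Jc>0$. In particular $|c|\ge c_1>0$ on $[-b,b]^2\times\cJ$.

Put $\chi=1-x^2$, $\chi'=1-x'^2$ and $a=\chi\chi'/c$. The numerator and the denominator in Eq.(\ref{eq:IP}) equal $c(a+c+2xx'\pm2)$. Together with $ac=\chi\chi'$ and $c^2<\chi\chi'$, this gives
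\begin{align}
a+c&=2\coth 2J-2xx'\;,\label{eq:sum}\\
a-c&=2\,\mathrm{sgn}(J)\sqrt{\sinh^{-2}(2J)+Q}\;,\qquad Q=x^2+x'^2-2xx'\coth2J\;.\label{eq:diff}
\end{align}
The Bethe formula of Refs.~\cite{RT,NB1} solves Eq.(\ref{eq:diff}) for $J$, with $a-c=-1/(C^{-1})_{ij}$. I will rely instead on Eq.(\ref{eq:sum}), which is linear in $a$, $c$ and $xx'$.

An Ising model on a tree is a Markov chain along each path $0,1,\dots,n$. If its magnetizations are $x_l$, then
\begin{equation}
\langle s_0s_n\rangle=\mathcal M(x,J):=x_0x_n+\chi_0\prod_{l=0}^{n-1}\frac{c_l}{\chi_l}\;,\qquad c_l=c(x_l,x_{l+1},J_{l,l+1})\;.
\label{eq:path}
\end{equation}
Each ratio $c_l/\chi_l$ has the form $\frac12[\tanh(\eta+J)-\tanh(\eta-J)]$, so its modulus is at most $\theta$. The fields satisfy
\begin{equation}
h_i=\atanh x_i-\sum_{j\in\partial i}U(x_i,x_j,J_{ij})\;,
\label{eq:field}
\end{equation}
where $U=\atanh(\tanh J\tanh\eta')$ and $\eta'$ is the field on the second spin in the two-spin law. The function $U$ is smooth and odd in $(x,x')$.

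The map $\eta\mapsto\atanh(\tanh J\tanh\eta)$ is $\theta$-Lipschitz and bounded by $\beta$. Hence, if two chains have the same parameters within distance $n$ of a site, their magnetizations at that site differ by $O(\theta^n)$.

\subsection{The method}

The method has two integer parameters, $\ell$ and $R$. Set $K_1=2$ and $K_{r+1}=2^{2^{K_r^2}}$.

\emph{Features.} Draw $r$ uniformly from $\{R,\dots,2R-1\}$ and let $K=K_r$. Draw independent uniform vertices $u_1,u_2,\dots$. Let $\phi_i$ be the orthogonal projection of $s_i$, in $L^2(P)$, on the span of $1,s_{u_1},\dots,s_{u_K}$. Its coordinates in the Gram--Schmidt basis are computed from $m$ and $C$, and I also regard $\phi_i$ as a vector in $\mathbb R^{K+1}$.

\emph{Trial states.} A trial is a $K\times(K+1)$ matrix $A$ of operator norm at most $2$, with entries in $K^{-3}\mathbb Z$. It assigns to each vertex the vector $x_i=\sqrt K\,A\phi_i$, with entries clipped to $[-b,b]$. The $K$ entries are the magnetizations of $s_i$ in $K$ equally weighted states. A bar denotes the average over these states.

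\emph{Couplings.} For a pair $(i,j)$, let $\hat J_{ij}\in\cJ$ minimize
\begin{equation}
\big|M_{ij}-\overline{x_ix_j+c(x_i,x_j,J)}\big|\;.
\label{eq:Jhat}
\end{equation}
The average is increasing in $J$, so bisection applies.

\emph{Selection.} The misfit of a path $v_0,\dots,v_n$ is $|M_{v_0v_n}-\overline{\mathcal M(x,\hat J)}|$. The misfit of a trial is the sum over all paths of $\hat G$ with at most $\ell$ edges, divided by $N$. Select a trial of least misfit. Return its couplings on the edges of $\hat G$, zero on the other pairs, and
\begin{equation}
\hat g_i=\overline{x_i\Big[\atanh x_i-\sum_{j:(ij)\in\hat E}U(x_i,x_j,\hat J_{ij})\Big]}\;.
\label{eq:ghat}
\end{equation}

The number of trials does not depend on $N$, so the cost is $O(N\log N)$ when the bisection is run to precision $1/N$.

\section{Identifiability of mixtures of chains}
\label{sec:chains}

This Section treats an exact problem, to which the random graph will be reduced.

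Let $(J_p)_{p\in\mathbb Z}$ be numbers in $\cJ$, and let $(y_p)_{p\in\mathbb Z}$ be random variables bounded by $2y_*$. Their average, written $\mathsf E$, stands for the average over the true states. A \emph{word} $w$ assigns to each site of $\mathbb Z$ one of the $y_p$ as its field, and to each bond one of the $J_p$ as its coupling. The base word $w^0$ puts $y_l$ on site $l$ and $J_l$ on bond $(l,l+1)$. Let $\mathcal W$ be the countable set made of $w^0$ and all periodic words. For $w\in\mathcal W$, call $m_l(w)$ and $J_l(w)$ the magnetizations and couplings of the infinite chain.

A competing description consists of random variables $x_l(w)\in[-b,b]$ on a second probability space, with average $\mathsf E'$, and of numbers $J'_l(w)\in\cJ$. Primes mark the quantities computed from it.

\begin{proposition}\label{prop:ident}
Suppose that, for all $w,\tilde w\in\mathcal W$ and all sites $l,k$:
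\begin{itemize}
\item[(H1)] $\mathsf E'[(x_l(w)-x_k(\tilde w))^2]\le4\,\mathsf E[(m_l(w)-m_k(\tilde w))^2]$;
\item[(H2)] if $l<k$, then $\mathsf E'\mathcal M(x,J')=\mathsf E\mathcal M(m,J)$ on the path from $l$ to $k$ in $w$.
\end{itemize}
Then, in the base word, $J_0'=J_0$, and $(x_0^2,x_1^2,x_0x_1)$ has the same law as $(m_0^2,m_1^2,m_0m_1)$.
\end{proposition}

\begin{proof}
\emph{Step 1: couplings of periodic words.} Let $w$ have minimal period $L$. By (H1), $x_l$ has period $L$. By (H2) for single bonds and $\partial_Jc>0$, so does $J'_l$. Put
\[
\lambda(w)=\prod_{l=0}^{L-1}\frac{c_l}{\chi_l}\;.
\]
Both $|\lambda|$ and $|\lambda'|$ lie in $[c_1^L,\theta^L]$. By Eq.(\ref{eq:path}), for $k\ge2$ the covariances of the pairs $(0,kL)$, $(1,kL+1)$, $(0,kL+1)$ and $(1,kL)$ equal $W\lambda^k$, with
\begin{equation}
W=\chi_0\;,\quad\chi_1\;,\quad c_0\;,\quad a_0=\chi_0\chi_1/c_0
\label{eq:weights}
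\end{equation}
respectively. Letting $k\to\infty$ in (H2) gives $\mathsf E'[x_lx_{l'}]=\mathsf E[m_lm_{l'}]$ for $l,l'\in\{0,1\}$. Therefore $\mathsf E'[W'\lambda'^k]=\mathsf E[W\lambda^k]$ for all $k\ge2$. Since $\lambda$ and $\lambda'$ stay away from zero, the Weierstrass theorem yields
\begin{equation}
\mathsf E'[W'\varphi(\lambda')]=\mathsf E[W\varphi(\lambda)]
\label{eq:oneword}
\end{equation}
for all continuous $\varphi$. Take $\varphi=1$ with $W=a_0$ and $W=c_0$, and average Eq.(\ref{eq:sum}). This gives $\coth2J_0'=\coth2J_0$. Shifting the word shows that $J'_l=J_l$ on every bond of every periodic word.

\emph{Step 2: joint laws.} Take periodic words $w,w_1,\dots,w_q$ and integers $k_1,\dots,k_q\ge0$. Build a periodic word $w^{(n)}$ by repeating the following block: the window $[-n,n)$ of $w$, followed by $n^2k_p$ periods of $w_p$ for $p=1,\dots,q$.

At distance $t$ from the nearest junction, the magnetization of $w^{(n)}$ differs by $O(\theta^t)$ from that of the word being copied. By (H1) the same holds for $x$ in $L^2$. The couplings are equal by Step 1. Thus the weights (\ref{eq:weights}) of $w^{(n)}$ converge to those of $w$. Moreover $n^{-2}\sum_l\ln|c_l/\chi_l|$, summed over one block, converges to $\sum_pk_p\ln|\lambda(w_p)|$. Both statements hold in $L^2$, in both descriptions.

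Apply Eq.(\ref{eq:oneword}) to $w^{(n)}$, with the power of $|\lambda|$ whose logarithm is this sum. In the limit,
\[
\mathsf E'\Big[W'(w)\prod_p|\lambda'(w_p)|^{k_p}\Big]=\mathsf E\Big[W(w)\prod_p|\lambda(w_p)|^{k_p}\Big]\;.
\]
Let $\Lambda$ be the list of the $|\lambda|$ of all periodic words. Bounded variables are determined by their moments, so
\begin{equation}
\mathsf E'[W'(w)\varphi(\Lambda')]=\mathsf E[W(w)\varphi(\Lambda)]
\label{eq:joint}
\end{equation}
for all bounded measurable $\varphi$.

For a word of period one, $c=\lambda\chi$ and $a=\chi/\lambda$. Eq.(\ref{eq:sum}) then reads
\[
\chi=\frac{2\coth2J-2}{\lambda+\lambda^{-1}-2}\;.
\]
So this weight is the same positive function of $\Lambda$ in both descriptions. Dividing $\varphi$ by it in Eq.(\ref{eq:joint}) shows that $\Lambda$ and $\Lambda'$ have the same law.

\emph{Step 3: $\Lambda$ determines the true state up to a sign.} The number $\lambda(w)$ is the ratio of the two eigenvalues of the transfer matrix of one period. The determinant of this matrix is not random and its trace is positive, so $|\lambda(w)|$ determines the trace. Use the coupling $J=J_0$ on all bonds. For the constant field $y_p$, and for the alternating fields $y_p,y_q$, the traces are
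\[
2e^J\cosh y_p\;,\qquad 4\cosh2J\cosh y_p\cosh y_q+4\sinh2J\sinh y_p\sinh y_q\;.
\]
Hence $\Lambda$ determines the sequence $(y_p)$ up to a global sign. All the weights (\ref{eq:weights}) and all the products $m_lm_k$ are therefore functions of $\Lambda$.

\emph{Step 4: the competing states coincide with the true ones.} Fix a periodic word and condition on a common value of $\Lambda'$ and $\Lambda$. The $m_l$ are now numbers, once a global sign is chosen. By Eq.(\ref{eq:joint}), the conditional means of $\chi_l'$, $c_l'$ and $a_l'$ are $\chi_l$, $c_l$ and $a_l$. Using Eq.(\ref{eq:sum}),
\[
\mathsf E'[x_l^2\,|\,\Lambda']=m_l^2\;,\qquad\mathsf E'[x_lx_{l+1}\,|\,\Lambda']=m_lm_{l+1}\;.
\]
So $x_l=0$ whenever $m_l=0$, and $(m_{l+1}x_l-m_lx_{l+1})^2$ has mean zero. On each maximal interval where $m_l\ne0$, the ratio $x_l/m_l$ is thus independent of $l$. Its square $\xi$ has conditional mean one. I claim that $\xi=1$.

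On a bond with at least one end in the interval, $Q'=\xi Q$. Averaging Eq.(\ref{eq:diff}) gives
\[
\mathsf E'\Big[\sqrt{\sinh^{-2}(2J)+\xi Q}\;\Big|\;\Lambda'\Big]=\sqrt{\sinh^{-2}(2J)+Q}\;.
\]
If $Q\ne0$ on some such bond, strict concavity forces $\xi=1$. This applies whenever the interval has an end, because $Q=m_l^2$ on the bond that leaves it.

In the remaining case $m_l\ne0$ at all sites and $Q=0$ on all bonds. Then $m_lm_{l+1}$ has the sign of $J_l$. The difference $|a_l'-c_l'|$ does not depend on $\xi$, while
\[
|a'_l+c'_l|=2|\coth2J_l|-2\xi\,|m_lm_{l+1}|
\]
is strictly decreasing in $\xi$. Hence $\lambda'^2=\prod_lc_l'/a_l'$ is strictly decreasing in $\xi$, and it equals $\lambda^2$ at $\xi=1$. But $|\lambda'|=|\lambda|$ is part of the conditioning. So $\xi=1$ here too.

This proves the equality in law for periodic words.

\emph{Step 5: the base word.} Repeat periodically the window $[-n,n)$ of $w^0$ and let $n\to\infty$. The variables $m_0,m_1$ converge to those of $w^0$, and so do $x_0,x_1$ by (H1). The equality in law passes to the limit. It shows that $J_0$ solves (H2) for the bond $(0,1)$, and this equation for $J'_0$ has only one solution.
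\end{proof}

Step 1 has an explicit form. Since $\sum_{k=1}^n(-1)^{k-1}\binom nk\lambda^{2k}=1-(1-\lambda^2)^n$, any mixture of $L$-periodic chains with common couplings in $\cJ$ and bounded fields obeys
\begin{equation}
2\coth2J_{01}=M_{01}+\lim_{n\to\infty}\sum_{k=1}^n(-1)^{k-1}\binom nk M_{1,2kL}\;.
\end{equation}
This formula involves neither the states nor their weights, and it contains no square root.

\section{States on a random graph}
\label{sec:states}

I work in the configuration model, where the half-edges are matched uniformly at random. For bounded degrees the resulting graph is simple with probability bounded below \cite{Janson}. It is therefore enough to make the expected errors arbitrarily small in this model.

A \emph{random path} starts from a uniform half-edge and leaves each vertex through a uniform half-edge other than the one by which it arrived. Each of its edges is uniformly distributed. For a fixed length, every path has probability of order $1/N$.

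Constants in $O(\cdot)$ may depend on $d,\alpha,\beta,\ell$ and on fixed tolerances, but not on $r$, $R$ or $N$. I always take $N$ so large, given $R$, that short cycles and collisions among the finitely many marked neighborhoods contribute less than the other errors. The symbol $o(1)$ refers to the limit $N\to\infty$ followed by $R\to\infty$. I write $\|f\|=\langle f^2\rangle^{1/2}$ and
\[
\gamma=K_{r-1}^{-1/10}\;.
\]
Bounds involving $\gamma$ are conditional on $r$.

One elementary fact is used repeatedly. Changing a bounded number of edges or parameters multiplies $P$ by a function bounded above and below. This changes probabilities, and total variation (TV) distances between conditional laws, by bounded factors. If the function is a product over separate groups of spins, it preserves the independence of these groups.

\subsection{Pinning}

Let $B(v)$ be the ball of radius $\ell+1$ around $v$, and let $V$ bound its size. Let $\cF_T$ be generated by the spins in $B(u_1),\dots,B(u_T)$. A value $\omega$ of these spins is a \emph{state at level $T$}; there are at most $2^{VT}$ of them. Write $m_i^T=\langle s_i|\cF_T\rangle$, and let $p_A^T$ be the conditional law of the spins in a set $A$.

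Let $S_T$ be the expected conditional entropy, given $\cF_T$, of the spins in $B(v)$ for an independent uniform $v$. It decreases with $T$ and lies in $[0,V]$. Put $q=\ell+3$. For each $k$ there is a $T(k)\in[k,2k]$ with $S_{T(k)}-S_{T(k)+q}\le qV/k$, because these differences telescope. I use three levels,
\[
T_0=K_{r-2}\;,\qquad T_1=T(K_{r-1})\;,\qquad T_2=T(K_r)\;.
\]

\begin{lemma}\label{lem:pin}
\begin{itemize}
\item[(i)] At level $T(k)$, the mean TV distance between the joint conditional law of $q$ independent random balls and the product of their laws is $O(k^{-1/2})$.
\item[(ii)] For a uniform $v$, the mean TV distance between $p^{T_2}_{B(v)}$ and either $p^{T_0}_{B(v)}$ or $p^{T_1}_{B(v)}$ is $o(1)$, on average over $r$.
\item[(iii)] For a uniform $i$, $\E\|m_i^{T_1}-\langle\phi_i|\cF_{T_1}\rangle\|^2=O(\gamma^{10})$. On average over $r$, $\E\|m_i^{T_2}-\phi_i\|^2=o(1)$.
\end{itemize}
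\end{lemma}

\begin{proof}
In (i), the mean relative entropy is $\sum_{p<q}(S_T-S_{T+p})=O(1/k)$. In (ii), it is at most $S_{K_{r-2}}-S_{K_{r+1}}$, whose average over $r$ is at most $3V/R$. Pinsker's inequality gives both claims.

For (iii), let $X^{(k)}$ be the Gram matrix of the residuals of the spins after projecting on $1,s_{u_1},\dots,s_{u_k}$. Adding the vertex $u$ lowers the trace by $\sum_iX_{iu}^2/X_{uu}\ge\sum_iX_{iu}^2$, or by zero if $X_{uu}=0$. Hence $\sum_{k<K}\E\|X^{(k)}\|_F^2\le N^2$. As $X^{(K)}\preceq X^{(k)}$, it follows that $\E\|X^{(K)}\|_{\rm op}\le N/\sqrt K$.

Conditioning on $\cF_{T_1}$ is a projection of rank at most $2^{VT_1}$. Therefore
\[
\E\big\|\langle s_i-\phi_i|\cF_{T_1}\rangle\big\|^2\le2^{VT_1}K^{-1/2}=O(\gamma^{10})\;.
\]
Finally, $\phi_i$ is the projection of $m_i^{T_2}$, because $T_2\ge K$. So $\|m_i^{T_2}-\phi_i\|^2=\|m_i^{T_2}\|^2-\|\phi_i\|^2$. Here $\|\phi_i\|\ge\|\langle\phi_i|\cF_{T_1}\rangle\|$, and the last norm is close to $\|m_i^{T_2}\|$ by the previous bound and (ii).
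\end{proof}

Parts (i) and (ii) also apply to random paths with at most $\ell$ edges. Such a path lies in the ball around its first vertex, whose law has a bounded density.

\subsection{Each state is locally a tree model}

Let $A$ be a subtree that contains no pinned spin. In a state $\omega$, remove the couplings of $A$ by setting
\[
\nu_A\propto p_A^T\exp\Big[-\sum_{(ij)\in A}J_{ij}s_is_j\Big]\;.
\]
Define the fields $y_v^A(\omega)$ by $\tanh y_v^A=\nu_A(s_v)$. Every single-spin conditional law of $\nu_A$ has a field at most $y_*+d\beta$ in modulus. So $|y_v^A|\le2y_*$, and $y^A$ is a Lipschitz function of $p_A^T$ and of the couplings.

Let $\tilde p_A$ be the Ising law on $A$ with the true couplings and the fields $y^A$. Its magnetizations lie in $[-b,b]$. The \emph{defect} $\delta_T(A)$ is the TV distance between $p_A^T$ and $\tilde p_A$, averaged over the states. I set it to $1$ if $A$ is not a tree or contains a pinned spin.

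\begin{lemma}\label{lem:bethe}
Let $A$ be a random path with at most $\ell$ edges, or a ball of radius at most $\ell/2$ around a uniform vertex. Then $\E\,\delta_{T(k)}(A)=O(k^{-1/2})$.
\end{lemma}

\begin{proof}
Here ``independent'' means conditionally independent up to a mean TV error $O(k^{-1/2})$. Take two independent uniform oriented edges $(i,j)$ and $(i',j')$. Replace them by $(i,j')$ and $(i',j)$, keeping the two couplings. This switching is an involution and preserves the law of the marked graph.

Delete both edges, and let $X_v$ be the spins within distance $\ell$ of $v$ in the remaining graph. Lemma~\ref{lem:pin}(i) in the original graph shows that, after the deletion, $(X_i,X_j)$ is independent of $(X_{i'},X_{j'})$. In the switched graph it shows that $(X_i,X_{j'})$ is independent of $(X_{i'},X_j)$. By the second statement, $X_i$ is independent of $X_j$. By the first, this remains true when $(i',j')$ is put back.

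So removing a random edge makes its two sides independent. Each edge of $A$ has a bounded density with respect to the uniform edge. Hence $\nu_A$ factorizes across every edge of $A$, up to the stated error. A law that factorizes across several partitions factorizes across their common refinement, and the errors add up to constant factors. Here the refinement consists of single sites. Restoring the couplings proves the Lemma.
\end{proof}

\subsection{Every rearrangement of a path occurs}

Work at level $T_2$, with paths of $\ell$ edges. A \emph{pattern} is a pair of maps: $\sigma$ from the interior positions $\{1,\dots,\ell-1\}$ to themselves, and $\sigma'$ from the edge positions $\{1,\dots,\ell\}$ to themselves. For two paths $\pi^0$ and $\pi$ put
\[
D^G(\pi^0,\pi)=\max_p\big\langle|y^\pi_p-y^{\pi^0}_{\sigma(p)}|\big\rangle+\max_p|J^\pi_p-J^{\pi^0}_{\sigma'(p)}|\;.
\]

\begin{lemma}\label{lem:rich}
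Fix a pattern and $\xi>0$. Let $\pi^0$ be a random path. Given the model, the $u_k$ and $\pi^0$, let $\rho$ be the probability that a second random path $\pi$ has $D^G(\pi^0,\pi)\le\xi$. Then $\rho>\gamma^3$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
\emph{Similar paths.} Let $\xi_1>0$ be a small constant, chosen below. Call a path \emph{settled} if the TV distance between its laws at levels $T_2$ and $T_0$, averaged over the states, is at most $\xi_1$. By Lemma~\ref{lem:pin}(ii), $\pi^0$ is settled with probability $1-o(1)$.

Classify paths by rounding their couplings, and their laws in all states of level $T_0$, to precision $\xi_1$. There are at most $\mathcal N=\exp(O(2^{VT_0}))$ classes, where I take $\mathcal N$ equal to this bound. The probability that $\pi^0$ is settled, while the settled paths of its class have total probability below $\mathcal N^{-2}$, is at most $1/\mathcal N$.

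Draw further independent paths $\pi^1,\dots,\pi^\ell$. Let $\mathcal S$ be the event that $\pi^0,\dots,\pi^\ell$ are settled and in one class. Outside an event of probability $o(1)$, the conditional probability of $\mathcal S$ given the model, the $u_k$ and $\pi^0$ is at least $\mathcal N^{-2\ell}$. By the growth of $K_r$, this exceeds $\gamma$ for large $R$.

\emph{Surgery.} Cut all edges of $\pi^1,\dots,\pi^\ell$ and reconnect the half-edges as follows. A new path $\pi^*$ has the endpoints of $\pi^\ell$. Its $p$-th interior vertex is vertex $\sigma(p)$ of $\pi^p$, and its $p$-th coupling is coupling $\sigma'(p)$ of $\pi^p$. The remaining vertices and couplings are arranged into $\ell-1$ other paths by any fixed rule. Interior vertices stay interior, and no cycle is formed. Call the new model $G'$.

This is a bijection between models with $\ell$ disjoint marked paths, of the old and of the new lengths. The probability of a marking is
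\[
(2|E|)^{-\ell}\prod_{v\ \rm interior}(d_v-1)^{-1}\;,
\]
which does not change. The couplings are only permuted. Therefore, up to collisions, $G'$ has the law of $G$, and $\pi^0$ and $\pi^*$ are independent random paths in it.

\emph{Effect of the surgery.} Draw one more path $\pi$. Let $Y$ be the TV distance, averaged over the states, between the joint law of $\pi,\pi^0,\dots,\pi^\ell$ in $G$ and the product of their laws. By Lemma~\ref{lem:pin}(i), $\E Y=O(\gamma^5)$. The surgery changes the conditional laws of $\pi$ and $\pi^0$ by $O(Y)$, and the weights of the states by bounded factors. So, for a constant $\kappa$,
\begin{equation}
D^G(\pi^0,\pi)\le\kappa\,\big[D^{G'}(\pi^0,\pi)+Y\big]\;.
\label{eq:transfer}
\end{equation}

On $\mathcal S$, each $\pi^p$ has nearly the law $\tilde p_{\pi^0}$ and nearly the couplings of $\pi^0$. Once the edges are cut, the spins of these paths are nearly independent, with fields copied from $y^{\pi^0}$. Reconnecting them gives
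\begin{equation}
D^{G'}(\pi^0,\pi^*)=O\big(\xi_1+Y+\delta_{T_2}(\pi^0)\big)\qquad\text{on }\mathcal S\;.
\label{eq:built}
\end{equation}
Choose $\xi_1$ so that its contribution to Eq.(\ref{eq:built}) is below $\xi/4\kappa$.

\emph{Counting.} Define $\rho'$ like $\rho$, but in $G'$ and with the threshold $\xi/2\kappa$. By Eq.(\ref{eq:transfer}), $\rho'\le\rho+\zeta$, where $\zeta\ge0$ and $\E\zeta=O(\gamma^5)$. Thus $\Prob(\zeta>\gamma^3)=O(\gamma^2)$. Since $\pi^*$ is an independent random path in $G'$,
\[
\Prob\big(\rho'\le2\gamma^3,\ D^{G'}(\pi^0,\pi^*)\le\xi/2\kappa\big)=O(\gamma^3)\;.
\]
By Eq.(\ref{eq:built}) and Lemma~\ref{lem:bethe}, the part of $\mathcal S$ where $D^{G'}(\pi^0,\pi^*)>\xi/2\kappa$ has probability $O(\gamma^5)$. Altogether $\Prob(\rho\le\gamma^3,\ \mathcal S)=O(\gamma^2)$. The lower bound $\gamma$ on the conditional probability of $\mathcal S$ now gives $\Prob(\rho\le\gamma^3)\le O(\gamma)+o(1)$.
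\end{proof}

\section{Inferring couplings and fields on a given graph}
\label{sec:given}

I now prove Theorem~\ref{thm:given}. Take $\varepsilon'=K_{2R}^{-1/2}$, which is at most $\gamma^5$ for every $r$ that can be drawn. All statements are made on the event $|E\triangle\hat E|\le\varepsilon'N$. On this event, the misfits of any trial on $G$ and on $\hat G$ differ by $O(\gamma^5)$.

\subsection{A good trial exists}

The map $f\mapsto\langle f|\cF_{T_1}\rangle$ is a contraction on the span of the features. Repeat each state $\omega$ of level $T_1$ exactly $\lfloor KP(\omega)\rfloor$ times, and fill the remaining rows with zeros. This gives a matrix of norm at most one. Rounding its entries gives a trial.

Apart from a fraction $2^{VT_1}/K$ of the rows, its states reproduce the $m_i^{T_1}$ with mean error $O(\gamma^5)$, by Lemma~\ref{lem:pin}(iii). By Lemma~\ref{lem:bethe} at level $T_1$, these magnetizations and the true couplings satisfy Eq.(\ref{eq:path}) with mean error $O(\gamma^5)$. Since $\partial_Jc$ is bounded below, the $\hat J_{ij}$ of this trial are within $O(\gamma^5)$ of the true couplings, on average over the edges. Its expected misfit is therefore $O(\gamma^5)$.

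By Markov's inequality, the selected trial has misfit at most $\gamma^4$ on $G$, with probability $1-o(1)$.

\subsection{Every good trial is correct}

\begin{proposition}\label{prop:edge}
Let $F(x,x',J)$ be continuous and even in $(x,x')$, and let $\varepsilon>0$. For all large odd $\ell$, then all large $R$, and then all large $N$, the following holds. The probability that $|E\triangle\hat E|\le\varepsilon'N$ and a uniform oriented edge $(i,j)$ has
\begin{equation}
|\hat J_{ij}-J_{ij}|+\Big|\overline{F(x_i,x_j,\hat J_{ij})}-\big\langle F(m_i^{T_2},m_j^{T_2},J_{ij})\big\rangle\Big|>\varepsilon
\label{eq:bad}
\end{equation}
is at most $\varepsilon$. The thresholds depend only on $d,\alpha,\beta,\varepsilon$ and $F$.
\end{proposition}

\begin{proof}
Suppose not. Then along a sequence $\ell\to\infty$ there are models, with $R$ and $N$ as large as desired, where this probability exceeds $\varepsilon$. Regard $(i,j)$ as the central edge of a random path $\pi^0$ with $\ell$ edges.

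Call the \emph{cost} of a path its defect at level $T_2$, plus the misfits of all its subpaths under the selected trial. With probability $1-o(1)$, the mean cost of a random path is $O(\gamma^4)$, and the cost of $\pi^0$ is at most $\gamma$. Apply Lemma~\ref{lem:rich}, with $\xi=\ell^{-2}$, to each of the finitely many patterns. The paths that realize a pattern have probability above $\gamma^3$, so one of them has cost $O(\gamma)$.

For each $\ell$ in the sequence I can thus fix one outcome with three properties:
\begin{itemize}
\item the central edge of $\pi^0$ satisfies Eq.(\ref{eq:bad});
\item $\pi^0$ has cost at most $\ell^{-2}$;
\item every pattern is realized by a path $\pi$ of cost at most $\ell^{-2}$, with $D^G(\pi^0,\pi)\le\ell^{-2}$.
\end{itemize}

Label the sites of all these paths so that the central edge is $(0,1)$. Let $J_p$ and $y_p$ be the couplings and interior fields of $\pi^0$, extended by $\alpha$ and $0$ to all $p\in\mathbb Z$. The $y_p$ are random variables under $P$. A fixed periodic word $w$ uses finitely many indices, so for large $\ell$ its central window is a pattern. Let $\pi(w)$ be the path that realizes it, and let $\pi(w^0)=\pi^0$.

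Define $x_l(w)$ and $J'_l(w)$ as the trial magnetizations and couplings along $\pi(w)$. The $x_l(w)$ are random variables on the $K$ trial states. For fixed $w$ and $l$, the small defect, the bound on $D^G$ and the $O(\theta^n)$ estimate for chains give
\[
\big\|m^{T_2}_{\pi(w)_l}-m_l(w)\big\|\to0\;.
\]
In the same way, each two-point function along $\pi(w)$ approaches that of the infinite chain, averaged over the states. The misfits vanish, so (H2) holds in the limit.

Clipping and orthogonal projections are contractions, and $\|A\|\le2$. Hence, for all vertices $v,v'$,
\[
\overline{(x_v-x_{v'})^2}\le4\|\phi_v-\phi_{v'}\|^2\le4\|m_v^{T_2}-m_{v'}^{T_2}\|^2\;.
\]
So (H1) holds in the limit too.

There are countably many variables, all bounded. Pass to a subsequence along which the couplings converge, and the laws of $(y_p)$ and of $(x_l(w))$ converge weakly. The quantities in (H1) and (H2) are bounded continuous functions of these variables. The limit therefore satisfies the hypotheses of Proposition~\ref{prop:ident}, whose conclusion contradicts Eq.(\ref{eq:bad}).
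\end{proof}

The couplings are bounded and $\sum J_{ij}^2\ge\alpha^2N$, so Proposition~\ref{prop:edge} bounds $\Delta_J$.

For the fields, apply Lemma~\ref{lem:bethe} to the star around a uniform vertex $i$. There $y_i^A=h_i$ exactly. So Eq.(\ref{eq:field}) holds for the $m^{T_2}$ with mean error $o(1)$. Multiply it by $m_i^{T_2}$ and average over the states. The left side becomes $h_im_i$. The right side is a sum of averages of the even functions $x\atanh x$ and $xU(x,x',J)$. By Proposition~\ref{prop:edge}, it is close to $\hat g_i$. This proves Theorem~\ref{thm:given}.

If the field is known to be uniform, its value follows for any law of the couplings. Lemma~\ref{lem:cov} of the Appendix gives $\sum_im_i^2\ge c_0^2Nh^2$. So either $N^{-1}\sum_im_i^2$ is small, and then $h$ is small, or $h$ is close to $\sum_im_i\hat g_i/\sum_im_i^2$.

\section{Removing the knowledge of the graph}
\label{sec:graph}

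Assume (a) or (b). It remains to supply a graph $\hat G$ to Theorem~\ref{thm:given}. Start from the lists
\[
\cL_\tau(i)=\{k\ne i:|(C^{-1})_{ik}|\ge\tau\}\;.
\]
By Lemma~\ref{lem:cov}, each has at most $(c_0\tau)^{-2}$ elements. By Lemma~\ref{lem:generic}, for small $\tau$ they contain almost all true neighbors. The task is to remove the other entries.

Fix $n$ with $2d\,\theta^n\le c_1/4$. Use Section~\ref{sec:states} with $\ell=2n$, at level $T_2$, with a new value of $R$ and new random choices. Let
\[
D_{ik}=M_{ik}-\langle m_i^{T_2}m_k^{T_2}\rangle\;,\qquad\hat D_{ik}=M_{ik}-\langle\phi_i\phi_k\rangle\;.
\]
The first is the mean covariance inside a state, and the second is computable. For every $k$,
\begin{equation}
|\hat D_{ik}-D_{ik}|=|\langle(m_i^{T_2}-\phi_i)\,m_k^{T_2}\rangle|\le\|m_i^{T_2}-\phi_i\|\;.
\label{eq:Dhat}
\end{equation}

\begin{lemma}\label{lem:far}
Fix $\tau>0$. Let $i$ be uniform, and let $A$ be the ball of radius $n$ around it. With probability $1-o(1)$, every $k\in\cL_\tau(i)\setminus A$ has $|D_{ik}|\le2d\,\theta^n$.
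\end{lemma}

\begin{proof}
The \emph{parameters at $k$} are the field $h_k$ in case (a), and the couplings at $k$ in case (b). Divide $[-\beta,\beta]$ into finitely many small cells. By Lemma~\ref{lem:cov}, they can be chosen so that moving the parameters at one vertex within their cells changes $C^{-1}$ by at most $\tau/2$ in norm.

For each $k$, draw two further values of each parameter at $k$, from its law conditioned on its cell. This produces a grid of at most $3^d$ models, each with the law of the original one. If $k\in\cL_\tau(i)$, then $k\in\cL_{\tau/2}(i)$ in all of them. Summing over $k$,
\[
\E\sum_{k\in\cL_\tau(i)}\ \sum_{\rm grid}\delta_{T_2}(A)\le3^d\,\E\big[|\cL_{\tau/2}(i)|\,\delta_{T_2}(A)\big]=o(1)\;.
\]
The law has no atoms and the list is bounded. So, with probability arbitrarily close to one, the three values of each parameter are separated by a fixed positive distance, for all $k$ in the list.

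The weights of the states in the grid models agree up to bounded factors. Hence in most states the law on $A$ is close to a tree model at all points of the grid. A pinned $k$ has zero conditional covariance, so assume that $k$ is not pinned.

The relevant data in one state are the parameters and the law of the spins in $A\cup\{k\}\cup\partial k$. They range over a compact finite-dimensional set. It therefore suffices to prove $|\mathrm{Cov}(s_i,s_k)|\le d\,\theta^n$ when the law on $A$ is exactly a tree model at all points of the grid.

Changing the parameters at $k$ multiplies the law on $A$, up to normalization, by
\[
\Phi_t(s_A)=\Big\langle\prod_p(1+t_pz_p)\;\Big|\;s_A,\omega\Big\rangle\;.
\]
Here $z_p$ is $s_k$ in case (a) and a bond variable $s_ks_l$ in case (b), and $t_p$ is the hyperbolic tangent of the change. On the grid, $\Phi_t$ is a ratio of two tree models with equal couplings. So it is a product of functions of single spins.

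A positive function is such a product exactly when $\Phi_{++}\Phi_{--}=\Phi_{+-}\Phi_{-+}$ on every two-dimensional face of the cube. These equations have degree at most two in each $t_p$, and they hold on a grid with three values per variable. Thus $\Phi_t$ is a product for all $t$ with $|t_p|<1$.

Changing a single $t_p$ by $\eta$ multiplies $\Phi_t$ by $1+\eta g(s_A)$, which is a product for all admissible $\eta$. The term linear in $\eta$ of the face equations says that the mixed second differences of $g$ vanish. A product function with vanishing mixed second differences depends on at most one spin. Starting from $\Phi_0=1$, it follows that every $\Phi_t$ depends on at most $d$ spins.

In case (a), choose any $t\ne0$. In case (b), choose the $t$ that reverses all couplings at $k$; for the other spins this is the same as reversing $h_k\ne0$. In both cases
\[
\Phi_t\propto1+t'\langle s_k|s_A,\omega\rangle\qquad\text{with }t'\ne0\;.
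\]
So $\langle s_k|s_A,\omega\rangle$ depends on at most $d$ spins. By the Markov property, they are all at distance $n$ from $i$.

In a tree model, the laws given $s_i=+1$ and $s_i=-1$ can be coupled so that a spin at distance $n$ differs with probability at most $\theta^n$. This gives the bound on the covariance.
\end{proof}

The pruning rule is a data-processing test, in the spirit of Refs.~\cite{ChowLiu,Aracne}. Put $k$ in $\hat\partial i$ if $k\in\cL_\tau(i)$, $|\hat D_{ik}|\ge c_1/2$, and no other $j\in\cL_\tau(i)$ has
\[
\min(|\hat D_{ij}|,|\hat D_{jk}|)\ge|\hat D_{ik}|\;.
\]
If this leaves more than $d$ vertices, set $\hat\partial i=\emptyset$. Join $i$ and $k$ in $\hat G$ if each belongs to the set of the other.

To analyze the rule, consider a tree model. By Eq.(\ref{eq:path}), the sign of a covariance is the product of the signs of the couplings on the path, so it is the same in all states. Extending a path by one edge multiplies the modulus by at most $\theta$. These facts survive the average over states. By Lemma~\ref{lem:bethe}, up to errors that vanish in probability, inside $A$ one has:
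\begin{itemize}
\item $|D_{jk}|\ge c_1$ if $j$ and $k$ are adjacent;
\item $|D_{lk}|\le\theta\min(|D_{lj}|,|D_{jk}|)$ if $j$ lies strictly between $l$ and $k$.
\end{itemize}
By Eq.(\ref{eq:Dhat}) and Lemma~\ref{lem:pin}(iii), the same holds for $\hat D$.

Suppose that $\partial i\subset\cL_\tau(i)$. A vertex of the list outside $A$ has $|\hat D_{ik}|<c_1/2$ by Lemma~\ref{lem:far}. It is rejected, and it cannot eliminate a neighbor. A non-neighbor inside $A$ that passes the threshold is eliminated by the first vertex on the path to it.

A neighbor $k$ is never eliminated by a vertex $j\in A$. Indeed, either $k$ lies between $i$ and $j$, or $i$ lies between $j$ and $k$. In both cases one of $|\hat D_{ij}|$ and $|\hat D_{jk}|$ is at most $\theta|\hat D_{ik}|$, up to a vanishing error.

Thus $\Prob(\hat\partial i\ne\partial i)$ can be made arbitrarily small, by taking first $\tau$ small and then $R$ large. The same is true of $\E|E\triangle\hat E|/N$.

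\begin{proof}[Proof of Theorem~\ref{thm:full}]
By Lemma~\ref{lem:generic}, choose $\tau_0$ so that $|m_i|\ge\tau_0$ except with small probability. Fix the accuracy in Theorem~\ref{thm:given} to be much smaller than $\varepsilon\tau_0^2$. This determines $\varepsilon'$. Construct $\hat G$ as above, so that $|E\triangle\hat E|\le\varepsilon'N$ except with small probability.

Run the method of Section~\ref{sec:method}. Return $\hat h_i=\hat g_i/m_i$, clipped to $[-\beta,\beta]$, or $0$ if $m_i=0$. When $|m_i|\ge\tau_0$, the error is at most $|\hat g_i-h_im_i|/\tau_0$. In all exceptional cases the errors are bounded. The most expensive operation is the inversion of $C$.
\end{proof}

Finally, consider errors $o(1/N)$ in the entries of the data. They change $C$, and hence $C^{-1}$, by a vanishing amount in norm. For fixed $K$ they change all features and misfits by uniformly vanishing amounts. Every inequality above has room for this, once $\tau$ is chosen so that the neighbors lie in $\cL_{2\tau}$ and Lemma~\ref{lem:far} is applied to $\cL_{\tau/2}$.

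\section{Conclusions}

The breakdown found in Ref.~\cite{RT} is a property of formulas that describe the system by a single state. On random graphs of bounded degree, a Bethe approximation with many states infers the couplings from the correlation matrix at every temperature. Under (a) or (b) it also infers the fields, with no prior knowledge of the graph. The proof never uses how the states are organized, so it is indifferent to the pattern of replica symmetry breaking.

The theorems have clear limits. They control mean square errors, and not the error on every edge. They exclude leaves, and couplings that are unbounded or arbitrarily close to zero. For the $\pm\beta$ model in an exactly uniform field, and for models in zero field, I have proved recovery only when the graph is given up to a small fraction of its edges.

Above all, the number of trial states is a tower of exponentials, and the compactness arguments give no rate. It would be useful to know whether a few states, fitted by local optimization, already improve on the Bethe formula at the sizes met in applications.

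\appendix

\section{Two properties of the correlation matrix}

The following facts hold on every graph of maximum degree at most $d$.

\begin{lemma}\label{lem:cov}
Let $c_0=[(d+1)\cosh^2y_*]^{-1}$. Then $C\succeq c_0$ and $\sum_im_i^2\ge c_0^2\sum_ih_i^2$. The derivative of $C^{-1}$ with respect to one field or one coupling has norm at most $2/c_0$.
\end{lemma}

\begin{proof}
Split the vertices into $d+1$ independent sets. Conditioning on the complement of one such set $I$ gives
\[
\mathrm{Var}\Big(\sum_iv_is_i\Big)\ge\cosh^{-2}y_*\sum_{i\in I}v_i^2\;.
\]
Averaging over the sets proves the first claim.

The magnetizations vanish at zero field. Integrating along the segment from $0$ to $h$ gives $\sum_ih_im_i\ge c_0\sum_ih_i^2$. The second claim follows from the Cauchy--Schwarz inequality.

The derivative of $\mathrm{Var}f$ is the covariance of $(f-\langle f\rangle)^2$ with a $\pm1$ variable. So $-2C\preceq\partial C\preceq2C$, which gives the third claim.
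\end{proof}

\begin{lemma}\label{lem:generic}
Assume (a) or (b). For every $\varepsilon>0$ there is $\tau>0$, independent of $N$ and of the graph, with the following property. If $i$ has no loop or multiple edge and $j\in\partial i$, then
\[
\Prob\big(|(C^{-1})_{ij}|\le\tau\big)\le\varepsilon\;,\qquad\Prob(|m_i|\le\tau)\le\varepsilon\;.
\]
\end{lemma}

\begin{proof}
To treat $(C^{-1})_{ij}$, vary the fields $h_l$ in case (a), or the couplings $J_{il}$ in case (b), for $l\in\partial i\setminus\{j\}$. To treat $m_i$, vary $h_i$ in case (a), or all couplings at $i$ in case (b). Condition on all other parameters.

\emph{Uniform analyticity.} Let the varied parameters be complex, with imaginary parts of total modulus below $\pi/4$. The Boltzmann weight is multiplied by a function $Z(s)$. On compact sets of parameters, $|Z|$ is bounded and $\mathrm{Re}\,Z\ge\kappa>0$, uniformly in the model. So $m_i$ is holomorphic and bounded.

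Let $\hat s=(1,s_1,\dots,s_N)$ and $\Sigma=\langle Z\hat s\hat s^{\mathsf T}\rangle$. For a complex vector $v$ with spin part $v'$,
\[
\mathrm{Re}\,v^*\Sigma v\ge\kappa\langle|v\cdot\hat s|^2\rangle\ge\kappa c_0|v'|^2\;.
\]
Thus $\Sigma$ is invertible, and the spin block of its inverse has norm at most $1/\kappa c_0$. For real parameters, this block multiplied by $\langle Z\rangle$ is $C^{-1}$. So $(C^{-1})_{ij}$ is also holomorphic and locally bounded, uniformly in the model.

\emph{A point where the functions are not small.} The coefficient of $s_j$ in the linear regression of $s_i$ on the other spins is $-(C^{-1})_{ij}/(C^{-1})_{ii}$, and $(C^{-1})_{ii}\ge1$.

In case (b), set the varied couplings to zero. The conditional mean of $s_i$ given the other spins is then an affine function of $s_j$, with slope bounded away from zero.

In case (a), set the varied fields to a large constant $H$. The conditional mean is then within $O(e^{-H})$, in $L^2$, of such an affine function. So is the regression, which is its projection. The coefficient of $s_j$ in any affine function $f$ of the spins is at most $\|f\|\cosh y_*$ in modulus, as is seen by conditioning on all spins but $s_j$. So for large $H$ the regression coefficient is bounded away from zero.

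For the magnetization, take $h_i=d\beta+1$ in case (a), which gives $m_i\ge\tanh1$. In case (b), zero couplings give $|m_i|\ge\tanh\alpha$.

\emph{Conclusion.} By Montel's theorem these functions form a precompact family, and no limit point vanishes identically. The real zeros of a nonzero analytic function have measure zero under a product of atomless laws, by Fubini's theorem and induction on the number of variables. A sequence of functions violating the Lemma with $\tau\to0$ would have a limit that vanishes with probability at least $\varepsilon$. This is impossible.
\end{proof}

\end{document}
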